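# On the persistence of partial synchronization in integrate-and-fire networks beyond the weak-coupling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic states of an infinite, fully connected, noiseless network of identical leaky integrate-and-fire neurons with α-pulses are studied for suprathreshold input and every excitatory coupling $0<g<1$. We prove that at every point above the first Hopf line of the splay state, except possibly on the second Hopf line, there is a periodic state in which the neurons and the mean field have different frequencies. Off the Hopf lines, such states can be chosen in one connected family. As $g\to0$, this family accumulates on partially synchronous waves of the Kuramoto-Daido model, for all but a discrete set of pulse widths beyond threshold. At irrational frequency ratios the neurons are quasiperiodic and form no clusters, and smooth states of this kind occur for a dense set of couplings. At rational ratios, clusters are excluded near the onset but not in general. Stability is not addressed.

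## I. Introduction

Ensembles of oscillators are often described by phase models, whose derivation presupposes a weak interaction. Networks of spiking neurons, on the other hand, are commonly simulated at coupling strengths for which no such derivation is available. When a regime is seen in both settings, one would like to know whether it is the same phenomenon.

The question is especially relevant for self-consistent partial synchronization (SCPS), where identical units generate a periodic mean field without following its rhythm. Van Vreeswijk [1] found this regime in the network of leaky integrate-and-fire (LIF) neurons studied in Ref. [2]. Mohanty and Politi [3] described it by delay equations, which they solved numerically. Politi and Rosenblum [4] compared the LIF network with its Winfree and Kuramoto-Daido reductions and found SCPS in all of them. They left open how far the correspondence extends to large coupling. SCPS was later analyzed in biharmonic phase models [5] and in quadratic integrate-and-fire neurons with delay [6].

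The available theorems concern other situations. For δ-pulses and a monotone phase response, solutions relax to the splay state or blow up, under suitable assumptions [7,8]. The closest result is due to Cormier, Tanré and Veltz [9], who obtained periodic solutions near a Hopf point for stochastically firing neurons. We know of no existence theorem for SCPS in the noiseless LIF network far from both the onset and the weak-coupling limit.

Two obstacles stand in the way. The eigenvalues of the splay state accumulate on the imaginary axis, and the equation for a periodic state contains small divisors, so standard Hopf theorems do not apply. Moreover, a branch of solutions might end on a locked state or escape to infinite period.

In this paper we overcome both obstacles for the LIF network with α-pulses. We add a small noise, apply a global Hopf theorem [10–12], and then remove the noise. An entropy inequality controls the high harmonics uniformly in the noise strength. Two exact properties of LIF neurons keep the frequency ratio away from integers and half-integers, and thereby trap the branch.

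The outcome is a periodic state with a frequency mismatch everywhere above the first Hopf line, with the possible exception of one curve, together with a link to the Kuramoto-Daido waves. The mismatch alone is a weak form of SCPS, since it allows clusters in a higher-order resonance with the field. We exclude clusters at irrational frequency ratios and near the onset.

In Section II we introduce the models and the regimes. Section III treats the splay and locked states and presents the theorems on SCPS. These are proved in Section IV, and open problems are listed in Section V. The technical estimates are given in five appendices.

## II. Models and dynamical regimes

### A. The Abbott-van Vreeswijk model

We keep the names of Ref. [4]. In model A each membrane potential obeys
$$\dot u=a-u+gE(t),\qquad E=K*J,\qquad K(t)=\alpha^2te^{-\alpha t}\mathbf 1_{t>0},\tag{1}$$
and is reset to $0$ on reaching $1$. Throughout, $a>1$ is fixed and $g,\alpha>0$. The flux $J$ counts the spikes per neuron. It is a nonnegative measure on the time axis, whose atoms represent clusters. In the sense of distributions,
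$$\ddot E+2\alpha\dot E+\alpha^2E=\alpha^2J.\tag{2}$$

For a $T$-periodic flux, $E$ is Lipschitz. We set
$$V(t)=\int_0^\infty e^{-s}E(t-s)\,ds,\qquad I=a+gE,\qquad U=a+gV,\tag{3}$$
so that $\dot U=I-U$. For $x>1$ we write
$$h(x)=\ln\frac{x}{x-1}>\frac1x,\qquad w(x)=-h'(x)=\frac1{x(x-1)}.$$
The period of an uncoupled neuron is $\tau_0=1/\nu_0=h(a)$.

A neuron reset at time $s$ has potential $U(t)-e^{s-t}U(s)$. Its next spike is therefore given by the firing map $f$ [13], defined by
$$\Phi\circ f=\Psi,\qquad \Phi(t)=t+\ln(U(t)-1),\qquad \Psi(t)=t+\ln U(t).\tag{4}$$
Since $\dot\Phi=(I-1)/(U-1)$ and $\dot\Psi=I/U$, the map $f$ induces a diffeomorphism of the circle $\mathbb R/T\mathbb Z$, and $\ln f'$ is Lipschitz.

A *periodic state* consists of $g,\alpha,T$ and a $T$-periodic flux such that
$$\Phi_*J=\Psi_*J,\qquad \int_{[0,T)}h(U)\,dJ=T,\tag{5}$$
where the star denotes the image measure. The first condition says that $J$ is $f$-invariant, so that $J([t,f(t)))$ does not depend on $t$. Since $\Psi-\Phi=h(U)$, Fubini's theorem shows that the second condition makes this constant equal to $1$. Thus neurons that fire at the times $f^k(s)$, with $s\in[0,f(0))$ distributed according to $J$, generate exactly the flux $J$.

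States are said to converge when $g,\alpha,T$ converge and the fluxes converge weakly. The period $T$ need not be minimal.

The mean frequency of every neuron and the rotation number of $f$ are
$$\omega=\frac{J([0,T))}{T},\qquad \rho=\frac1{\omega T}.\tag{6}$$
We call $\rho$ the *frequency ratio*. Averaging Eq. (1) over time and using $u\le1$ gives
$$(1-g)\,\omega\ge a-1.\tag{7}$$
Hence $0<g<1$ is the whole excitatory range in which periodic states can exist.

### B. Regimes

The *splay state* has a constant flux. A state is *locked* if $1/\omega$ is a period of $J$, and *slipping* otherwise. In a slipping state the field is not constant and its fundamental frequency is not a multiple of $\omega$. In particular the two frequencies differ, which is the signature of SCPS used in Ref. [4].

A state is *continuous* if $J$ has full support and no atoms. A primitive $N$ of $J$ is then a homeomorphism with $N\circ f=N+1$, so that $f$ is conjugate to a rotation. The neurons are quasiperiodic if the state is also slipping and $\rho$ is irrational. Continuous slipping states represent SCPS in the usual sense.

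We also need the mean evaporation exponent [14]. Since $\ln(\dot\Psi/\dot\Phi)=h(I)-h(U)$, it is
$$\lambda=\frac1T\int_{[0,T)}[h(I)-h(U)]\,dJ.\tag{8}$$
A state is *admissible* if $\lambda\le0$ and no atom of $J$ lies on a repelling periodic orbit of $f$, that is, an orbit with multiplier larger than $1$.

### C. The Kuramoto-Daido model

Model C is the ensemble $\dot\phi=\nu_0+g\,(G*P)(\phi)$, where $P$ is the phase density on $\mathbb R/\mathbb Z$. We take the coupling function of Ref. [4] in the limit $g\to0$:
$$G(\xi)=\int_0^1\Gamma(\psi+\xi)S(\psi)\,d\psi,\qquad \Gamma(\phi)=\frac{\nu_0}{a}e^{\tau_0\phi},\qquad S(\phi)=\sum_{k\ge0}K(\tau_0(\phi+k))-\nu_0.\tag{9}$$
Here $\Gamma$ and $S$ are extended periodically from $[0,1)$. An *SCPS wave* is a smooth, positive, nonconstant probability density such that
$$(G*P-\hat\Omega)\,P=\eta\tag{10}$$
for some constants $\hat\Omega$ and $\eta\ne0$. It rotates rigidly, while the oscillators drift through it with relative frequency $g\eta$.

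## III. Regimes at finite coupling

### A. Splay state

For $J=\nu$, put $\bar U=a+g\nu$ and $\tau=1/\nu$. Equation (5) reduces to $\tau=h(\bar U)$, which has exactly one solution for $0\le g<1$. For $\Omega>0$ and $\varepsilon\ge0$ define
$$\Delta_\varepsilon(\Omega)=1-\frac{\chi}{\bar U-1}-e^{-\varepsilon\Omega^2-i\Omega\tau}\Big(1-\frac\chi{\bar U}\Big),\qquad \chi=\frac{i\Omega g\nu}{(1+i\Omega)(1+i\Omega/\alpha)^2}.\tag{11}$$
The condition $\Delta_0(\Omega)=0$ is the characteristic equation of Ref. [2] for the eigenvalue $i\Omega$. Its solutions are determined in Appendix A.

**Lemma 1.** *For each $n\ge1$ there are analytic functions $\alpha_n,\rho_n$ on $[0,1)$ with the following properties.*

*(a) For $g>0$, $\Delta_0(\Omega)=0$ if and only if $\alpha=\alpha_n(g)$ and $\Omega\tau=2\pi\rho_n(g)$ for some $n$. These zeros are nondegenerate both in the variables $(\Omega,\alpha)$ and in $(\Omega,g)$.*

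*(b) $\alpha_1<\alpha_2<\cdots$, each $\alpha_n$ increases strictly to infinity as $g\to1$, and*
$$\alpha_n(0)=-1+\sqrt{1+4\pi^2n^2\nu_0^2},\qquad \rho_n(0)=n,\qquad n-\tfrac12<\rho_n(g)<n\quad(g>0).\tag{12}$$

We call $\alpha=\alpha_n(g)$ the $n$th *Hopf line*. The first one is the transition line of Refs. [1,4]; for instance, $\alpha_1(0.4)\approx8.34$ when $a=1.3$. A *Hopf point* is a splay state with $\alpha=\alpha_n(g)$, regarded as $T$-periodic with $k\rho=\rho_n(g)$ for some integer $k\ge1$. It is *primary* if $n=k=1$.

### B. Locked states

A *gap* is a connected component of the complement of the support of $J$. We shall repeatedly use a standard fact on circle maps: if $q/\omega$ is a period of a state, with $q$ an integer, then $f^q(t)=t+q/\omega$ on the support, because all other points are wandering.

**Lemma 2.** *If $(t_0,t_1)$ is a gap of a nonzero periodic flux and $V(t_0)=V(t_1)$, then $\dot V(t_0)<0$ or $\dot V(t_1)<0$.*

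*Proof.* In the gap, $E=(c_0+c_1t)e^{-\alpha t}$ with $c_1>0$. Hence $\dot E$ vanishes at most once, passing from positive to negative values. The function $e^t\dot V$ has derivative $e^t\dot E$. It is therefore nonconstant and takes its minimum over $[t_0,t_1]$ at an endpoint. This minimum is negative because $\dot V$ has zero integral. ∎

The next lemma states that interspike intervals cannot alternate. Its proof uses only the sign of the pulse, not its shape.

**Lemma 3.** *If $2/\omega$ is a period of a state, so is $1/\omega$.*

*Proof.* Let $T'=2/\omega$, so that $f^2(t)=t+T'$ on the support. Iterating Eq. (4) backwards gives
$$e^tU(t)=\sum_{k\ge0}e^{f^{-k}(t)}.\tag{13}$$
With $\ell(t)=t-f^{-1}(t)$, it follows that on the support
$$U(t)=\frac{1+e^{-\ell(t)}}{1-e^{-T'}},\qquad \ell(f(t))=T'-\ell(t).$$
Let $t_0$ minimize $\ell$ over the support, and put $t_1=f(t_0)$. Then $U(t_0)$ is the largest value of $U$ on the support, and $L=t_1-t_0$ is the longest interspike interval. By Eq. (4),
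$$\theta:=\frac{U(t_1)-1}{U(t_0)-1}=e^{-L}\frac{U(t_0)}{U(t_0)-1}.$$

Consider any neuron, with spike times $s_k$ in the support, and let $y(t)=\sum_{s_k\le t}e^{s_k-t}$. The function $e^ty(t)$ is constant between spikes. By Eq. (13), at $s_k$ it is multiplied by
$$\frac{U(s_k)}{U(s_k)-1}\ge\frac{U(t_0)}{U(t_0)-1}>1.$$
Every interval $(t,t+L]$ contains a spike, so $y(t+L)\ge\theta y(t)$ for all $t$. Since $V$ is the population average of $K*y$, we get $V(t_1)\ge\theta V(t_0)$. The definition of $\theta$ now yields
$$(a-1)(\theta-1)=g\,[V(t_1)-\theta V(t_0)]\ge0.$$
Thus $U(t_1)\ge U(t_0)$, that is, $L\le\ell(t_0)$. All intervals equal $T'/2$, and the invariance of $J$ makes $T'/2$ a period. ∎

**Lemma 4.** *An admissible state that has $2/\omega$ as a period is the splay state. In particular, every other admissible state is slipping.*

*Proof.* By Lemma 3, $f(t)=t+1/\omega$ on the support, and Eq. (4) gives $h(U)=1/\omega$ there. If the support is full, $U$ and hence $J$ are constant.

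Otherwise Lemma 2 provides a point $t_*$ of the support with $\dot U(t_*)<0$. Since $U$ is constant on the support, $t_*$ is isolated in it, and is therefore an atom. It is a periodic point, because the periods $1/\omega$ and $T$ of a nonconstant flux are commensurate. Finally, $I<U$ along its orbit, so $h(I)-h(U)>0$ and the orbit is repelling. This contradicts admissibility. ∎

### C. Partial synchronization

We can now state the main results.

**Theorem 1.** *Let $0<g<1$, $\alpha>\alpha_1(g)$ and $\alpha\ne\alpha_2(g)$. Then model A has an admissible slipping state.*

**Theorem 2.** *There is a connected set $\mathcal M$ of periodic states of model A with $0<g<1$ and $\frac12<\rho<1$. It consists of admissible slipping states and Hopf points, contains all primary Hopf points, and has the following properties.*

*(a) It contains a slipping state at every $(g,\alpha)$ with $\alpha>\alpha_1(g)$ that lies on no Hopf line.*

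*(b) Fix $\alpha>\alpha_1(0)$ and define $g_c$ by $\alpha_1(g_c)=\alpha$. For all but finitely many $\rho\in(\rho_1(g_c),1)$, it contains a slipping state with these values of $\alpha$ and $\rho$.*

*(c) Fix $\alpha>\alpha_1(0)$, different from all $\alpha_n(0)$. It contains a sequence of slipping states with this $\alpha$ along which*
$$g\to0,\qquad T\to\tau_0,\qquad J\to\nu_0P(-\nu_0t)\,dt,\qquad \frac{\omega-1/T}{g}\to\eta>0,$$
*where $(P,\eta)$ is an SCPS wave of model C.*

Recall that an irrational $\rho$ is of *Roth type* if, for every $\delta>0$, there is $C_\delta>0$ with $|\rho-p/q|\ge C_\delta q^{-2-\delta}$ for all fractions $p/q$. Almost every number has this property.

**Theorem 3.** *(a) A periodic state with irrational $\rho$ is continuous. If $\rho$ is of Roth type, $J$ has a positive $C^\infty$ density.*

*(b) An admissible state is continuous, whatever its frequency ratio, if*
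$$(2\alpha+1)\dot E+\alpha^2E>0\quad\text{almost everywhere.}\tag{14}$$

**Corollary.** *For every $0<g<1$, the set $\mathcal M$ contains continuous slipping states with this coupling, arbitrarily close to the primary Hopf point. The couplings for which $\mathcal M$ contains a slipping state with smooth positive flux and quasiperiodic neurons are dense in $(0,1)$.*

## IV. Partial synchronization: a nonperturbative approach

### A. Adding noise

Let $\mathcal G_\varepsilon$ be the centered Gaussian density of variance $2\varepsilon>0$. We replace Eq. (5) with
$$\Phi_*J=\mathcal G_\varepsilon*(\Psi_*J),\qquad \int_{[0,T)}h(U)\,dJ=T,\tag{15}$$
and keep the definitions (6) and (8). The flux now corresponds to the stationary measure of a Markov chain of spike phases, as in Ref. [9]. The noise is only a tool and will be removed.

If $\rho\ge\frac12$, every solution satisfies
$$\nu_0\le\omega\le\frac{a+2}{1-g}.\tag{16}$$
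The lower bound follows from $h(U)\le\tau_0$. For the upper one, $h(U)>1/U$ gives $\omega\le\max U$, while $V\le\omega T/(1-e^{-T})\le\omega(1+T)\le\omega+2$.

The next two lemmas are proved in Appendices B and C. We write $\|\cdot\|$ for the $L^2$ norm over one period.

**Lemma 5.** *Every solution of Eq. (15) has $\lambda\le0$. Every limit of solutions as $\varepsilon\to0$, with positive limits of $g,\alpha,T$, is an admissible periodic state.*

**Lemma 6.** *(a) A nonconstant $T$-periodic flux with $\lambda\le0$ satisfies*
$$1+4\pi^2/T^2\le(1+\alpha)^4e^{4\alpha T}.\tag{17}$$

*(b) Let $\alpha,T,\omega$ range over compact subsets of $(0,\infty)$, and let $0<g\le g''<1$. There are $C$ and $k_0$, independent of $\varepsilon$ and $g$, such that every nonconstant solution of Eq. (15) satisfies*
$$|\Delta_\varepsilon(2\pi k/T)|+|\omega-\nu|\le Cg\,\|\dot E\|\quad\text{for some integer }1\le k\le k_0.\tag{18}$$
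*On this range, $\|\dot E\|$ is bounded and continuous under weak convergence.*

### B. Continuation between two Hopf points

We use the global bifurcation theorem for $S^1$-equivariant maps [11,12], which refines that of Alexander and Yorke [10], in the following form.

*Let $X=C(\mathbb R/\mathbb Z)$. Let $\mathcal F:X\times\mathbb R^2\to X$ be $C^1$, compact on bounded sets, and equivariant under shifts. Assume that $\mathcal F(\cdot,p)$ has exactly one constant fixed point $y_p$, which is $C^1$ in $p$. Let $d_k(p)$ be the eigenvalue of $\mathrm{Id}-D_y\mathcal F(y_p,p)$ on $e^{2\pi ikx}$. Assume that $d_0>0$ and that the singular parameters, where some $d_k$ vanishes, are isolated. Denote by $\iota_k(p)$ the winding number of $d_k$ around such a parameter, and by $\mathcal S$ the closure of the set of nonconstant fixed points $(y,p)$. Then $(y_p,p)\in\mathcal S$ whenever some $\iota_k(p)\ne0$. Moreover, for each $k\ge1$, the numbers $\iota_k$ add up to zero on every bounded component of $\mathcal S$.*

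Fix $\alpha_0\in(0,\alpha_1(0))$ so small that (17) fails for all $\alpha\le2\alpha_0$ and $T\le3\tau_0$. Given $n\ge1$, $0<g'<g''<1$ and $\alpha^*>\alpha_n(g')$, consider the polygonal path
$$(g',\alpha_0)\to(g',\alpha^*)\to(g'',\alpha^*)\to(g'',\alpha_0).$$
We call it an *arch* if its two corners lie on no Hopf line. By Lemma 1, it meets the $n$th Hopf line exactly twice.

**Proposition.** *Over every arch there is a compact connected set $\mathcal K$ of admissible states with $n-\frac12<\rho<n$ that contains both Hopf points with $\alpha=\alpha_n(g)$ and $\rho=\rho_n(g)$. Its elements satisfy (18) with $\varepsilon=0$ and with constants independent of $g'$. They are all slipping, apart from finitely many Hopf points.*

*Proof. Step 1: the fixed-point problem.* Parametrize the arch smoothly by $s\in[0,1]$, with a velocity that vanishes only at the corners. Let $p=(T,s)$ range over the rectangle
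$$\mathcal R=\Big(\frac{1-g''}{2n(a+2)},\,3\tau_0\Big)\times(0,1),$$
which we identify with $\mathbb R^2$ by a diffeomorphism. For $y\in X$ put $J(t)=e^{y(t/T)}$ and
$$(\mathcal PJ)(t)=\dot\Phi(t)\int_{\mathbb R}\mathcal G_\varepsilon\big(\Phi(t)-\Psi(t')\big)J(t')\,dt',\qquad M=\frac1T\int_0^Th(U)J\,dt.$$
Define $\mathcal F(y,p)(x)=\ln[(\mathcal PJ)(Tx)/M]$. Since $\mathcal P$ preserves the integral over a period, a fixed point has $M=1$ and solves Eq. (15).

The map $\mathcal F$ is smooth and equivariant. It sends bounded sets to uniformly bounded and uniformly Lipschitz sets of functions, so it is compact. Its only constant fixed point is $\ln\nu$.

A perturbation $y=\ln\nu+\delta e^{2\pi ikx}$ with $k\ge1$ produces, to first order, $\dot U=\delta\chi e^{i\Omega t}$ with $\Omega=2\pi k/T$, and leaves $M$ unchanged. It therefore changes $\dot\Phi$ and $\dot\Psi$ by $\dot U/(\bar U-1)$ and $\dot U/\bar U$. The Gaussian and the unperturbed lag $\Psi-\Phi=\tau$ contribute the factor $e^{-\varepsilon\Omega^2-i\Omega\tau}$. Hence
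$$d_k=\Delta_\varepsilon(2\pi k/T),\qquad d_0=1-\frac{(\bar U-a)w(\bar U)}{h(\bar U)}>0.$$

The zeros of $\Delta_\varepsilon$ satisfy $\Omega^2\le\alpha^2+2\alpha$ (Appendix A), so only finitely many $k$ matter. The zeros of $\Delta_0$ over the arch are nondegenerate, and $\Delta_\varepsilon\to\Delta_0$ in $C^1$ on compact sets. For small $\varepsilon$ there are therefore finitely many singular parameters. Moreover, $d_1$ has exactly two zeros $p',p''$ with $n-\frac12\le\tau/T\le n$. Each has winding number $\pm1$, and as $\varepsilon\to0$ they tend to the two Hopf points of the statement.

*Step 2: the frequency ratio is trapped.* No sequence of nonconstant solutions with $p\in\mathcal R$ and $\varepsilon\to0$ can have $\rho\to n-\frac12$ or $\rho\to n$. Otherwise, by Lemma 5, a subsequence would converge to an admissible state having $2/\omega=2\rho T$ as a period. By Lemma 4 this is the splay state, so $\|\dot E\|\to0$. Then (18) gives $\Delta_0(2\pi k/T)=0$ for some $k$, that is, $k\rho=\rho_m(g)$ for some $m$. This is impossible, since $2k\rho$ is an integer and $2\rho_m(g)$ is not.

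It follows that, for small $\varepsilon$, no point of $\mathcal S$ has $\rho=n-\frac12$ or $\rho=n$.

*Step 3: the two points are connected.* Let $\mathcal C_\varepsilon$ be the component of $\mathcal S$ through $p'$. By Step 2 it lies in the strip $n-\frac12<\rho<n$. By (16), (17) and the choice of $\alpha_0$, its parameters stay in a compact subset of $\mathcal R$. The equation $J=\mathcal PJ$ then bounds $J$ above and below by positive constants depending on $\varepsilon$. Thus $\mathcal C_\varepsilon$ is bounded. The numbers $\iota_1$ must add up to zero on it, so it also contains $p''$.

*Step 4: removing the noise.* All the sets $\mathcal C_\varepsilon$ lie in one compact metrizable set for the weak convergence. Let $\mathcal K$ be their Hausdorff limit along a sequence $\varepsilon\to0$. It is compact and connected and contains the two Hopf points.

Each element of $\mathcal K$ is a limit of nonconstant solutions. It is therefore admissible, satisfies (18) with $\varepsilon=0$, and has $n-\frac12<\rho<n$ by Step 2. If it is nonconstant, it is slipping by Lemma 4. If it is constant, (18) makes it a Hopf point, and there are finitely many of those over the arch in the strip. ∎

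### C. Proof of the main results

*Proof of Theorem 1.* Suppose first that $(g,\alpha)$ lies on no Hopf line. Take $n=1$ and an arch with $\alpha^*=\alpha$, $g'<g<g''$ and $\alpha>\alpha_1(g'')$. The set $\mathcal K$ joins the two vertical legs, so it contains a state over $(g,\alpha)$. This state is not a Hopf point, so it is slipping.

If $\alpha=\alpha_m(g)$ with $m\ge3$, argue in the same way with $n=m-1$. A Hopf point over $(g,\alpha)$ would require $k\rho\in(m-\frac12,m)$ with $\rho\in(m-\frac32,m-1)$. This fails for $k=1$, while for $k\ge2$ we have $k\rho>2m-3\ge m$. ∎

*Proof of Theorem 2.* Let $\mathcal M$ be the union of the curve of primary Hopf points and of the sets $\mathcal K$ over all arches with $n=1$. Each $\mathcal K$ meets that curve, so $\mathcal M$ is connected. Part (a) has just been proved.

For (b), take arches with $\alpha^*=\alpha$, a fixed $g''>g_c$ close to $1$, and $g'\to0$. On the right leg, (7) gives $T\le2(1-g'')/(a-1)$, so (17) excludes nonconstant states. That leg carries no Hopf point either, and $\mathcal K$ avoids it.

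On the left leg, $\chi=O(g')$, so (18) gives $|1-e^{-2\pi ik\rho}|=O(g')$ for some $k\le k_0$. Hence
$$\operatorname{dist}(\rho,Q)\le Cg'\quad\text{on the left leg},\tag{19}$$
where $Q$ is the finite set of fractions in $[\frac12,1]$ with denominator at most $k_0$.

Now fix $\rho\in(\rho_1(g_c),1)\setminus Q$. For small $g'$ we have $\rho<\rho_1(g')$, so the connected set $\mathcal K$ contains a state with this ratio. By (19), for small $g'$ it lies over the top of the arch. It is slipping unless $\rho$ is the ratio of one of the finitely many Hopf points with the given $\alpha$ and $\rho>\frac12$. This proves (b).

For (c), consider the states of $\mathcal K$ over the left leg with $1-\rho\le Cg'$. For small $g'$ they form a closed set that contains the primary Hopf point of that leg. If none of them lay over the corner $(g',\alpha)$, then by (19) this set would also be open in $\mathcal K$, contradicting connectedness. We thus obtain slipping states with the given $\alpha$, with $g\to0$ and $1-\rho=O(g)$. Their limit is identified in Appendix D. ∎

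Theorem 3 is proved in Appendix E.

*Proof of the Corollary.* Take an arch with $n=1$ and $g'=g$. By the Proposition, slipping states with this coupling accumulate at the primary Hopf point. Along such a sequence the primitives of $J-\omega$ that vanish at $t=0$ tend to zero uniformly. Since $K$ and $\dot K$ have bounded variation, $E\to\nu$ and $\dot E\to0$ uniformly. Hence (14) eventually holds, and Theorem 3(b) applies.

By (12), the analytic function $\rho_1$ is not constant. Every open subinterval of $(0,1)$ therefore contains $g'<g''$ with $\rho_1(g')\ne\rho_1(g'')$. Over an arch with these legs and $\alpha^*>\alpha_1(g'')$, the set $\mathcal K$ realizes all intermediate ratios. Infinitely many of them are of Roth type and belong to slipping states, so Theorem 3(a) applies. ∎

## V. Summary and open problems

We have shown that periodic states with a frequency mismatch exist in the infinite LIF network at every excitatory coupling below $1$. They exist for all pulse widths beyond the first Hopf line, except possibly on the second one. Quasiperiodic SCPS with a smooth flux occurs for a dense set of couplings, which extends arbitrarily close to $g=1$.

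For models A and C, this gives an answer, at the level of existence, to the question raised in Ref. [4]. The oscillations born at strong coupling belong to a connected family that has Kuramoto-Daido waves in its closure.

Several points remain open. Admissibility constrains only the response of a test neuron, so our results say nothing about collective stability or uniqueness. At rational ratios we have excluded clusters only under condition (14), and we do not know the measure of the parameter set on which the ratio is irrational. We have not shown that the period $T$ stays minimal along $\mathcal M$. We expect the exception $\alpha=\alpha_2(g)$ to be an artifact of the proof.

Finally, Lemma 3 relies on the linearity of the neuron and of the pulse superposition. Extending the theorems to the Winfree and δ-pulse models of Ref. [4] would require another way of bounding the period.

## Appendix A: Hopf lines of the splay state

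The splay condition reads $g=(\bar U-a)h(\bar U)$. The derivative of the right-hand side exceeds $(a-1)w(\bar U)>0$, so $\bar U$ increases analytically from $a$ to infinity as $g$ goes from $0$ to $1$. Put
$$c=\tfrac12(\bar U-a)w(\bar U),\qquad \gamma=(2\bar U-1)c=1-\frac a{2\bar U}-\frac{a-1}{2(\bar U-1)}.$$
Then $c<\tau/2$ and $dc/d\bar U\le w/2$, while $\gamma<1$ increases with $\bar U$. With
$$Z=\Big(1+\frac1{i\Omega}\Big)\Big(1+\frac{i\Omega}\alpha\Big)^2-\gamma,$$
Eq. (11) becomes
$$(Z+\gamma)\Delta_\varepsilon=Z-c-e^{-\varepsilon\Omega^2-i\Omega\tau}(Z+c).\tag{A1}$$
Moreover,
$$\operatorname{Re}Z=\frac{\Omega_*^2-\Omega^2}{\alpha^2},\qquad \operatorname{Im}Z=\Lambda=\frac{z-1}\Omega,$$
where $\Omega_*^2=(1-\gamma)\alpha^2+2\alpha$ and $z=(2\alpha+1)\Omega^2/\alpha^2$.

Let $g>0$. At a zero of $\Delta_\varepsilon$ we have $|Z-c|\le|Z+c|$, and hence $\Omega\le\Omega_*$. For $\varepsilon=0$ equality holds, so $\Omega=\Omega_*$ and $z>4$. Comparing the arguments in Eq. (A1), the remaining condition is
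$$\Xi:=\frac{\Omega\tau}2+\arctan\frac c\Lambda=n\pi.$$

Regard $\Omega,\alpha,\bar U$ for the moment as independent variables. For $z>4$,
$$\partial_\Omega\Xi\ge\frac\tau2-c\,\frac{z+1}{(z-1)^2}>0,\qquad \partial_\alpha\Xi\ge0,\qquad \partial_{\bar U}\Xi\le\frac w2\Big(\frac1\Lambda-\Omega\Big)<0.$$
Since $\Omega_*$ increases with $\alpha$ and decreases with $\bar U$, substituting $\Omega=\Omega_*$ gives an analytic function with $\partial_\alpha\Xi>0>\partial_g\Xi$. It increases from $0$ to infinity with $\alpha$, and it tends to $0$ as $g\to1$ at fixed $\alpha$.

The equation $\Xi=n\pi$ thus defines $\alpha_n(g)$, and $\rho_n=n-\pi^{-1}\arctan(c/\Lambda)$. At $g=0$ we have $c=\gamma=0$, which gives Eq. (12).

Near a zero, $\Delta_0$ is a nonvanishing multiple of $\ln\frac{Z-c}{Z+c}+i\Omega\tau-2\pi in$. The real part of this expression vanishes on $\Omega=\Omega_*$, with a nonzero $\Omega$-derivative. On that set the imaginary part equals $2(\Xi-n\pi)$, whose derivatives in $\alpha$ and $g$ are nonzero. This proves nondegeneracy and completes the proof of Lemma 1.

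## Appendix B: The zero-noise limit

We prove Lemma 5 by adapting two classical ideas: the positivity of entropy production [15] and the fact that weak noise empties repellers [16].

The densities $m=\Phi_*J$ and $\tilde m=\Psi_*J$ on $\mathbb R/T\mathbb Z$ satisfy $m=\mathcal G_\varepsilon*\tilde m$. Jensen's inequality gives $\int m\ln m\le\int\tilde m\ln\tilde m$. After a change of variables this reads $\int J\ln(J/\dot\Phi)\le\int J\ln(J/\dot\Psi)$, which is $\lambda\le0$.

Consider now a convergent sequence of solutions with $\varepsilon_j\to0$. Since $K$ is Lipschitz and decays exponentially, $I_j$ and $U_j$ converge locally uniformly. Hence the limit satisfies Eq. (5) and $\lambda\le0$. Also, the maps $F_j=\Psi_j\circ\Phi_j^{-1}$ converge in $C^1$ to $F=\Phi\circ f\circ\Phi^{-1}$. The measure $m_j$ is stationary for the chain $x\mapsto F_j(x)+\zeta$, where $\zeta$ has density $\mathcal G_{\varepsilon_j}$.

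Let $\{x_i\}$ be a repelling periodic orbit of $F$, and let $\{x_i^j\}$ be the nearby orbit of $F_j$. Choose $\kappa\in(1,2)$ and weights $0<\beta_i\le1$ with $\beta_{i+1}F'(x_i)>\kappa\beta_i$. Set $D_j(x)=\min_i\beta_i\operatorname{dist}(x,x_i^j)$.

For a small fixed $r$ and large $j$, the set $\{D_j<2r\}$ consists of disjoint intervals around the points $x_i^j$. Since the $F_j$ are diffeomorphisms close to $F$,
$$D_j(F_j(x))\ge\min\{\kappa D_j(x),2r\}\quad\text{for all }x.$$
Let $\psi=\min(D_j,r)^2$ and $\delta=(1-1/\kappa)r/2$. With $y=F_j(x)$ we have $\psi(x)\le D_j(y)^2/\kappa^2$. The event $|\zeta|>\delta$ has probability $o(\varepsilon_j)$. There are two cases.

- If $D_j(y)\le r/2$, then $\psi(y+\zeta)=\beta_i^2(y+\zeta-x_i^j)^2$ for some $i$ and all $|\zeta|\le\delta$. The mean of $\psi(y+\zeta)$ is then at least $\psi(x)+\varepsilon_j\min_i\beta_i^2$ for large $j$.
- If $D_j(y)>r/2$, then $D_j(y+\zeta)\ge D_j(y)/\kappa$ for $|\zeta|\le\delta$. The mean of $\psi(y+\zeta)$ is then at least $\psi(x)-o(\varepsilon_j)$.

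By stationarity, the mean increment of $\psi$ has zero integral against $m_j$. Hence the set of $x$ falling in the first case has mass $o(1)$. This set contains a fixed neighborhood of the orbit, so the limit has no atom on the orbit.

## Appendix C: Control of the high harmonics

We prove Lemma 6. Let $\xi=h(U)-h(I)$, so that $\dot\xi=w(I)\dot I-w(U)\dot U$. From $\lambda\le0$ and Eq. (2), integrating over a period,
$$0\le\alpha^2g\int\xi\,dJ=\int\big[-\dot\xi\dot I+2\alpha\xi\dot I+\alpha^2\xi(I-a)\big]dt.$$
Let $w_+$ and $w_-$ be the largest and smallest values of $w$ on the range of $I$, which contains the range of $U$. Then $|\xi|\le w_+|\dot U|$.

From $\xi(I-a)$ we may subtract the time derivative $w(U)(U-a)(I-U)$. As a function of $I$, the difference has a double zero at $I=U$, and its second derivative is $2w(I)+(I-a)w'(I)\le2w_+$. It is therefore at most $w_+\dot U^2$. Altogether,
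$$w_-\|\dot I\|^2\le w_+\big[(1+2\alpha)\|\dot I\|\,\|\dot U\|+\alpha^2\|\dot U\|^2\big].$$

Since $e^{\alpha t}E$ is nondecreasing, $\max E\le e^{\alpha T}\min E$, and so $w_+/w_-\le e^{2\alpha T}$. Also $\|\dot E\|^2=\|\dot V\|^2+\|\ddot V\|^2$, so that $\|\dot U\|\le\|\dot I\|$. It follows that
$$\|\dot E\|\le(1+\alpha)^2e^{2\alpha T}\|\dot V\|.\tag{C1}$$
Together with Wirtinger's inequality $\|\ddot V\|\ge(2\pi/T)\|\dot V\|$, this gives part (a).

For (b), let $J_k$ be the Fourier coefficients of $J$, and put $\sigma=\|\dot E\|>0$. Up to factors bounded above and below,
$$\sigma^2\asymp\sum_{k\ge1}|J_k|^2k^{-2},\qquad \|\dot V\|^2\asymp\sum_{k\ge1}|J_k|^2k^{-4}.$$
Since $|J_k|\le\omega$, the quantity $\sigma$ is bounded, and it is weakly continuous by dominated convergence. The terms with $k>k_0$ contribute $O(\sigma^2/k_0^2)$ to the second sum. By (C1), if $k_0$ is large enough, there is $k\le k_0$ with $|J_k|\ge\sigma/C$. Put $\Omega=2\pi k/T$.

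Let $U_0=a+g\omega$ be the mean of $U$. For any periodic $C^1$ function $r$,
$$\Big|\int r\,(dJ-\omega\,dt)\Big|\le C\sigma\|\dot r\|,\qquad\text{and}\qquad \|U-U_0\|_{C^1}\le Cg\sigma.$$
The second equation in (15) thus gives $\omega h(a+g\omega)=1+O(g\sigma^2)$. The left-hand side has $\omega$-derivative larger than $(a-1)w(U_0)$, so $\omega=\nu+O(g\sigma^2)$.

Next, write $e^{-i\Omega\Phi}=(U_0-1)^{-i\Omega}e^{-i\Omega t}(1+r)$. Here $\|r\|_{C^1}=O(g\sigma)$ and
$$r=-i\Omega\,\frac{U-U_0}{U_0-1}+O(g^2\sigma^2).$$
The $k$th Fourier coefficient of $U$ is $\chi J_k/(i\Omega\nu)$. Therefore
$$\frac1T\int e^{-i\Omega\Phi}dJ=(\bar U-1)^{-i\Omega}\Big(1-\frac\chi{\bar U-1}\Big)J_k+O(g\sigma^2).$$
The same formula holds for $\Psi$, with $\bar U$ in place of $\bar U-1$. By Eq. (15), the integral with $\Phi$ equals $e^{-\varepsilon\Omega^2}$ times the one with $\Psi$. Hence $\Delta_\varepsilon(\Omega)J_k=O(g\sigma^2)$, and division by $J_k$ gives (18).

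## Appendix D: From model A to model C

We complete the proof of Theorem 2(c). For the states constructed there, $1-\rho=O(g)$ and (18) give $T=\tau_0+O(g)$. Along a subsequence, the integer $k$ in (18) is constant and $J$ tends to a $\tau_0$-periodic flux $J^0$ of mean $\nu_0$. Let $E^0,V^0$ be its fields.

If $J^0$ were constant, (18) would give $\Delta_0(2\pi k/T)=o(g)$. By Eq. (A1),
$$4c\operatorname{Re}Z=|Z+c|^2-|Z-c|^2=o(g).$$
Since $c\asymp g$, this forces $(2\pi k\nu_0)^2=\alpha^2+2\alpha$. That means $\alpha=\alpha_k(0)$, which is excluded. Hence $J^0$ is not constant.

Since $\rho<1$, we have $f(t)<t+T$ for all $t$, and so $v_g=[T-h(U)]/g>0$. Along a further subsequence, $v_g$ converges locally uniformly to a function
$$v=\text{const}+w(a)V^0\ge0.$$
For a smooth 1-periodic function $\psi$, Eq. (5) gives
$$\int_{[0,T)}\Big[\psi\Big(\frac\Phi T\Big)-\psi\Big(\frac{\Phi-gv_g}T\Big)\Big]dJ=0.$$
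Dividing by $g$ and passing to the limit shows that the distribution $vJ^0$ has zero derivative. We write $vJ^0=\eta\tau_0\,dt$, with $\eta\ge0$. The second condition in (5) gives $\int_{[0,T)}v_g\,dJ=T^2(\omega-1/T)/g$, so $(\omega-1/T)/g\to\eta$.

If $\eta=0$, the function $V^0$ attains its minimum at every point of the support of $J^0$. Lemma 2 then excludes gaps, so $V^0$ is constant, which is a contradiction. Thus $\eta>0$. The Lipschitz function $v$ has no zero, because $1/v$ is locally integrable. Hence $J^0=\eta\tau_0/v$ is positive, and it is smooth by repeated use of Eqs. (2) and (3).

Finally, put $P(\phi)=\tau_0J^0(-\tau_0\phi)$. Using Eq. (9), the identity $\frac{d}{dt}(e^tV^0)=e^tE^0$, and $e^{\tau_0}-1=1/(a-1)$, we obtain
$$(G*P)(\phi)=\frac{\nu_0^2}a\int_0^{\tau_0}e^s\,[E^0(s-\tau_0\phi)-\nu_0]\,ds=\nu_0^2w(a)\,[V^0(-\tau_0\phi)-\nu_0].$$
So $(G*P)(\phi)-\hat\Omega=\nu_0^2v(-\tau_0\phi)$ for a constant $\hat\Omega$. Multiplying by $P$ gives Eq. (10).

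## Appendix E: Regularity of the flux

### 1. Irrational ratios

By Denjoy's theorem [17], $f$ is conjugate to an irrational rotation. Its invariant measure therefore has full support and no atoms.

Let $\rho$ be of Roth type, with convergents $p_n/q_n$. We first show that the primitive $N$ of $J$ is Hölder continuous. Put
$$u_n(t)=|f^{q_n}(t)-t-p_nT|,\qquad b_n=\min u_n>0.$$
We use two facts from Denjoy's theory [17]. The derivatives $(f^{q_n})'$ are uniformly bounded. Also, the first $q_n$ iterates of the arc between $t$ and $f^{q_{n-1}}(t)$ have disjoint interiors and bounded distortion, so that $\sum_{k<q_n}(f^k)'\le C/b_{n-1}$.

Since $\ln f'$ is Lipschitz, it follows that $u_n'$ has Lipschitz constant $C/b_{n-1}$. Therefore $u_n\le2b_n$ within a distance $\sqrt{b_nb_{n-1}}/C$ of a minimizer $t_*$.

By the conjugacy with the rotation, at most $2q_{n+1}/q_n$ steps of $f^{q_n}$ carry $t_*$ past $f^{-q_{n-1}}(t_*)$, which is at distance at least $b_{n-1}$. Consequently
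$$4b_n\frac{q_{n+1}}{q_n}\ge\min\Big\{b_{n-1},\frac{\sqrt{b_nb_{n-1}}}C\Big\},\qquad\text{so}\qquad b_n\ge\frac{b_{n-1}}{C'}\Big(\frac{q_n}{q_{n+1}}\Big)^2.$$
As $q_n$ grows at least geometrically, $b_n\ge q_{n+1}^{-\beta}$ for some $\beta>0$ and all large $n$.

An interval of length at most $b_n$ has $J$-measure at most $\omega T|q_n\rho-p_n|\le C/q_{n+1}$. Given a small length $\ell$, choose $n$ with $q_{n+2}^{-\beta}<\ell\le q_{n+1}^{-\beta}$. The Roth condition gives $q_{n+2}\le q_{n+1}^2$ for large $n$. An interval of length $\ell$ thus has measure at most $C\ell^{1/(2\beta)}$, and $N$ is Hölder continuous.

We now use the theorem of Katznelson and Ornstein [18] (see also Ref. [19]). It states that a $C^s$ circle diffeomorphism, with $s>2$ real and rotation number of Roth type, is conjugate to the rotation by a diffeomorphism of class $C^{s'}$ for every $s'<s-1$.

If $N\in C^r$ with noninteger $r>0$, Eqs. (2)–(4) give $f\in C^{r+2}$. Since $N$ is the conjugacy up to an affine change, it belongs to $C^{r'}$ for every $r'<r+1$. By induction, $N$ is a $C^\infty$ diffeomorphism. This proves Theorem 3(a).

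### 2. Rational ratios

Let $\rho=p/q$, let the state be admissible, and assume (14). Put $A=e^\Psi$ and $B=e^\Phi$, so that $\dot A=e^tI$ and $\dot B=e^t(I-1)$. The map $H=A\circ B^{-1}$ is conjugate to $f$, and $R=e^{-pT}H^q$ fixes $B(t)$ for every $t$ in the support.

We apply the minimum principle for the Schwarzian derivative $\mathsf S$ [17]. In a gap, Eq. (2) gives $\dot I-\ddot I=g[(2\alpha+1)\dot E+\alpha^2E]$. Hence, almost everywhere in the gap,
$$\dot B^2\,(\mathsf SH)\circ B=\mathsf SA-\mathsf SB=w(I)(\dot I-\ddot I)+\frac32\dot I^2\Big[\frac1{(I-1)^2}-\frac1{I^2}\Big]>0.$$
Since $f$ maps gaps to gaps, $R$ also has positive Schwarzian derivative almost everywhere on the image of a gap under $B$. Equivalently, $(R')^{-1/2}$ is strictly concave there.

If $R'\le1$ at both endpoints, then $R'<1$ inside, which is impossible because both endpoints are fixed. One endpoint is therefore repelling. It is isolated among the fixed points of $R$, so it corresponds to an atom of $J$, contrary to admissibility. Thus there are no gaps, and $R$ is the identity.

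At an atom, $\dot I$ jumps upwards, so $\frac d{dt}\ln(\dot A/\dot B)=-w(I)\dot I$ jumps downwards. All such jumps have the same sign and cannot cancel in $(\ln R')'$, which vanishes identically. Hence there are no atoms. This proves Theorem 3(b).
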